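# The Finish Time Region of Peer-to-Peer File Sharing with Proportional Initial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a fully connected peer-to-peer (P2P) system in which the file is infinitely divisible, upload bandwidth is the only constraint, and no peer leaves. Suppose that, apart from data common to all, the peers start with disjoint data proportional to their upload bandwidth. The $\varphi$-Multiplicity Theorem of Zhang, Wang, Xing and Lu tells how many peers can then finish in the bottleneck time. Under the same hypotheses we determine all achievable vectors of finish times. They are described by one explicit inequality per peer, in a monotone array of auxiliary variables. The inequalities are necessary even with network coding, and sufficient with routing alone. We also show that finishing in descending order of bandwidth is optimal for the average finish time, so its minimum is given by a single linear program of polynomial size. These results include systems without initial data, where the region was known for each fixed order, but achieved by coding.

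## 1 Introduction

In P2P file sharing, every bit that a peer downloads uses some node's upload bandwidth, so serving one peer early may delay another. The basic question of differentiated service is which combinations of finish times can be promised together.

The answer is well understood when one set of peers shares a single deadline. Mundinger et al. [2] and Li et al. [3] find the minimum last finish time under equal service. Kumar and Ross [4] treat a preferred set assisted by the other peers. Mehyar et al. [5] prove the *Multiplicity Theorem*, which counts the peers that can finish by the time the source has uploaded the file once. Zhang et al. [1] extend these results to initial data satisfying their *UCP condition*, and obtain the *$\varphi$-Multiplicity Theorem*. For more than two sets they propose repeating the two-set strategy. Routing is known to match network coding in throughput for one session [6], for certain multi-source systems [7] and for layered streams [8]. In round-based networks with edge capacities, however, coding can shorten a broadcast [14].

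Less is known when the deadlines differ, even without initial data. Ezovski et al. [9][10] minimize the finish times one after another by *water-filling*. Chang et al. [11] disprove the claim of [10] that this minimizes the average. The closest work is that of Wu et al. [12]. For a given finishing order, they describe the achievable finish times by flows in a time-expanded graph and attain them by linear network coding. Their routing scheme is near-optimal in experiments. The choice of order is left open, as noted by Xie et al. [13], who treat it heuristically. To our knowledge, neither the optimality of routing for the whole region nor the best order for the average has been established.

This paper settles both questions in the upload-constrained fluid model, for every system satisfying the UCP condition. The main result, Theorem 2, replaces the single deadline of [1] by an arbitrary deadline for each peer. The formulas of [1] follow as a special case, with a converse that allows coding. Repeating the two-set strategy turns out to be suboptimal in general.

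Several ingredients are borrowed. Relaying disjoint parts through different peers comes from [2][3], and the division into epochs from [12]. Summing cuts that enclose one receiver together with helpers appears in [8]. We also use isotonic regression [15] and the classical earliest-deadline-first rule.

Section 2 fixes the model and recalls earlier results. Section 3 derives the region and its consequences. Section 4 gives two examples, and Section 5 concludes. An auxiliary theorem is proved in the appendix.

## 2 Preliminary

### 2.1 Assumptions and Metrics

The source, node $0$, holds a file of size $F$, and the peers are $1,\dots,N$. Node $u$ has upload bandwidth $c_u>0$. Write $C_j=c_0+\dots+c_j$, $C=C_N$ and $U=C-c_0$. We assume the following.

- Data is infinitely divisible, so rounding to whole bits is ignored.
- A node may upload to any nodes simultaneously, at total rate at most $c_u$. There are no download limits, propagation delays or departures.

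A *scheme* is a finite list of messages whose senders, receivers, lengths and timing do not depend on the contents of the file. With *coding*, a message is any function of the sender's initial data and previously received messages. With *routing*, it is a copy of a part of the file that the sender already has.

A vector $(T_1,\dots,T_N)$ is *achievable* if, for every $\varepsilon>0$, some scheme lets each peer $j$ recover the file by time $T_j+\varepsilon$.

The *UCP condition* [1] says that any piece initially held by a peer is held either by that peer alone or by all peers, and that the amounts held alone are proportional to bandwidth. Common data plays no role, so we delete it from the file. The peers then hold disjoint sets of sizes
$$a_u=c_ut_a,\qquad A:=\sum_{u=1}^N a_u=\varphi F\le F .$$
The case $t_a=0$ is the system without initial data. The *bottleneck time* is $t_0=(F-A)/c_0$.

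### 2.2 Fundamental Results in Previous Work

Let $T^*(L)$ be the minimum last finish time of peers $1,\dots,L$. For $L\ge2$, the case analysis of [1] gives $T^*(L)$ as one of
$$t_0,\qquad \frac{LF-(a_1+\dots+a_L)}{C},\qquad \frac{(L-\varphi)F}{C-(C-C_L)/L}. \tag{1}$$
The $\varphi$-Multiplicity Theorem identifies the largest $L$ with $T^*(L)=t_0$. For $\varphi=0$ these are the results of [4][5]. Our proofs do not rely on them.

### 2.3 From Plans to Routing Schemes

From now on, number the peers so that $0=T_0\le T_1\le\dots\le T_N$, breaking ties arbitrarily. *Epoch* $k$ is the interval $(T_{k-1},T_k]$, which may be empty.

A *plan* divides the file into finitely many pieces. For each piece and each peer that initially lacks it, there is a *job* of bringing the piece to that peer. The plan gives every job a sender and an epoch. It is *valid* if:

- jobs with receiver $v$ lie in epochs at most $v$;
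- node $u$ sends at most $c_u(T_k-T_{k-1})$ in epoch $k$;
- the jobs of each piece form a forest rooted at its initial holders, with epochs nondecreasing along paths.

A valid plan makes $(T_j)$ achievable by routing, through the usual pipelining. Cut each piece into $K$ equal slices, and replace epoch $k$ by $K+N$ rounds of length $(T_k-T_{k-1})/K$. A job at depth $d\le N$ sends slice $s$ in round $s+d$ of its epoch. Peer $j$ then finishes by $(1+N/K)T_j$.

## 3 Differentiated service with arbitrary deadlines

### 3.1 Data Distribution over Time

For $\tau\ge0$ define
$$D_j(\tau)=\min_{0\le k\le j}\{T_k+(j-k)\tau\},\qquad G_j(\tau)=D_j(\tau)-\tau . \tag{2}$$
Both functions are concave, and for $j\ge1$
$$D_j(\tau)=\min\{T_j,\ D_{j-1}(\tau)+\tau\}. \tag{3}$$
To interpret them, let a peer of unit bandwidth hold $\tau$ units and send them to peers $1,2,\dots$ in turn, leaving each receiver no later than its deadline. It delivers $D_j(\tau)$ to the first $j$ peers. The quantity $G_j(\tau)$ is this amount less the amount held.

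A *level array* consists of numbers
$$t_a=\tau_{u,0}\le\tau_{u,1}\le\dots\le\tau_{u,u-1}\qquad(1\le u\le N).$$
We call $u$ the row and $j$ the column of $\tau_{u,j}$, and put $\tau_{u,u}=\tau_{u,u-1}$. In our strategy, $c_u\tau_{u,j}$ will be the amount assigned to peer $u$ for relaying by epoch $j$. For $0\le u\le N$ and $1\le j\le N$ let
$$\gamma_{u,j}=\begin{cases}T_j,&u<j,\\ T_{j-1},&u=j,\\ G_j(\tau_{u,j}),&u>j,\end{cases}
\qquad S_j=A-jF+\sum_{u=0}^Nc_u\gamma_{u,j}. \tag{4}$$
The array is *feasible* if $S_j\ge0$ for every $j$.

Call $j$ a *break* for $\tau$ if $D_j(\tau)=T_j$. The following facts are immediate from (2) and (3).

- **(B1)** The index $0$ is always a break. A break for $\tau$ is a break for every larger value. A non-break for $\tau$ remains one for slightly larger values.
- **(B2)** If none of $r+1,\dots,j$ is a break for $\ell$, then $D_i(\tau)=D_r(\tau)+(i-r)\tau$ for $\tau\le\ell$ and $r\le i\le j$. If also $r$ is a break for $\ell$, then $T_i>T_r+(i-r)\ell$ for $r<i\le j$.
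- **(B3)** If $j$ is not a break for $\ell$, then $G_j$ is nondecreasing on $[0,\ell]$. If $j$ or $j-1$ is a break for $\ell$, then $G_j$ is nonincreasing on $[\ell,\infty)$.

### 3.2 A Necessary Condition

We show that every vector achievable with coding has a feasible array. The ordered vectors that have one form a projection of a polyhedron, which is closed. It therefore suffices to consider a scheme in which each peer $j$ finishes by $T_j$.

Let $z_{vu}(t)$ be the amount sent from $v$ to $u$ by time $t$. Everything known to a set $W$ of peers is a function of its initial data and the messages entering it. Hence, if $i\in W$,
$$F\le\sum_{u\in W}\Big(a_u+\sum_{v\notin W}z_{vu}(T_i)\Big). \tag{5}$$
For $1\le j<u$ put
$$x_{u,j}=a_u+z_{ju}(T_{j-1})+\sum_{0\le v<u,\ v\ne j}z_{vu}(T_j).$$
This is at least $a_u$ and is nondecreasing in $j$.

**1) Summing cuts.** Fix $j$ and integers $j\ge k_{j+1}\ge\dots\ge k_N\ge0$. Set $k_j=j-1$, and $k_v=j$ for $v<j$. We claim that
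$$jF\le A+\sum_{v=0}^Nc_vT_{k_v}+\sum_{u>j}(j-k_u-1)x_{u,j}. \tag{6}$$

For $1\le i\le j$ let $W_i=\{i\}\cup\{u>j:k_u<i\}$. If $v\notin W_i$ then $i\le k_v$. The bandwidth of $v$ therefore gives
$$\sum_{i\le j:\ v\notin W_i}z_{vi}(T_i)\le c_vT_{k_v}-\sum_{u>j}z_{vu}(T_{k_v}).$$
For $u>j$ write
$$e_{u,i}=a_u+\sum_{v\notin W_i}z_{vu}(T_i),\qquad f_u=a_u+\sum_vz_{vu}(T_{k_v}).$$
Summing (5) over $W_1,\dots,W_j$ yields
$$jF\le A+\sum_{v}c_vT_{k_v}+\sum_{u>j}\Big(\sum_{i=k_u+1}^{j}e_{u,i}-f_u\Big).$$
There are two cases for the last bracket.

a) $k_u=j$. Then $k_v=j$ for all $v<u$ other than $j$, so $f_u\ge x_{u,j}$. The bracket is at most $-x_{u,j}$.

b) $k_u<j$. If $i>k_u$ and $v\notin W_i$, then $v<u$, and $v=j$ forces $i<j$. Thus $e_{u,i}\le x_{u,j}$. Also $e_{u,j}\le f_u$, since $v\notin W_j$ implies $k_v=j$. The bracket is at most $(j-k_u-1)x_{u,j}$.

This proves (6).

**2) Sorting the levels.** For fixed $j$, take the least concave majorant of the points
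$$\Big(\sum_{j<v\le u}c_v,\ \sum_{j<v\le u}x_{v,j}\Big),\qquad u=j,\dots,N.$$
Let $\tau_{u,j}$ be its slope between the abscissas indexed by $u-1$ and $u$. The standard formula for these slopes [15, Ch. 1] is
$$\tau_{u,j}=\min_{j<s\le u}\ \max_{u\le t\le N}\frac{x_{s,j}+\dots+x_{t,j}}{c_s+\dots+c_t}.$$
Each ratio is at least $t_a$. Increasing $j$ decreases no ratio and shrinks the range of the minimum. So the slopes form a level array.

For fixed $j$ the slopes are nonincreasing in $u$. The majorant touches the points at its vertices, so $\sum c_u\tau_{u,j}=\sum x_{u,j}$ over each maximal run of equal slopes.

Let $k_u$ be the largest minimizer of $T_k-k\tau_{u,j}$ over $0\le k\le j$. It is nonincreasing in $u$ and constant on each run. Hence (6) applies, and $x_{u,j}$ may be replaced there by $c_u\tau_{u,j}$. The resulting inequality is $S_j\ge0$.

### 3.3 A Routing Strategy

A feasible array need not describe a strategy, since its relays may together hold more than one file. We first put it in a normal form. Write
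$$X_j=\sum_{u\ge j}c_u\tau_{u,j}\qquad(1\le j\le N).$$
Row $u$ *rises* at $j$ if $\tau_{u,j}>\tau_{u,j-1}$. Peer $u$ is *idle* if $u-1$ is not a break for $\tau_{u,u-1}$.

**Theorem 1.** If a feasible array exists, then one exists with the following properties.

- **(N1)** Row $u$ rises at $j$ only if $j-1$ is a break for $\tau_{u,j-1}$.
- **(N2)** $X_j\le F$ for all $j$.
- **(N3)** Let $u$ be idle, let $\ell=\tau_{u,u-1}$, and let $m$ be the last break for $\ell$ before $u$. Then $\tau_{u,m+1}=\ell$, $X_{m+1}=F$, and $\tau_{w,m+1}\le\ell$ for all $w>m$.

*Proof:* See the appendix.

We now build a valid plan from such an array. Regard the file as an interval. All subsets below are finite unions of intervals, so finitely many pieces arise. A transmission is assigned to the epochs in which it takes place.

**1) Owners.** Let $P_{u,0}$ be the initial data of $u$. By (N2) we can successively choose sets $P_{u,j}\supseteq P_{u,j-1}$ of size $c_u\tau_{u,j}$ such that, for each $j$, the sets with $u\ge j$ are disjoint. We say that $u$ *owns* $P_{u,j}$ in epoch $j$.

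The job bringing a piece of $P_{u,j}\setminus P_{u,j-1}$ to $u$ is a *seeding job*, and is *due* in epoch $j$. Every other job with receiver $u$ is due in epoch $u$. Each job will be done no later than it is due.

Put $d_{u,j}=D_j(\tau_{u,j})$. By (N1) and (B1), $D_{j-1}(\tau_{u,j})=d_{u,j-1}$, so
$$d_{u,j}=\min\{T_j,\ d_{u,j-1}+\tau_{u,j}\}.$$
For each $1\le j<u$, peer $u$ sends pieces of $P_{u,j}$ to peer $j$ at full rate during $(d_{u,j-1},d_{u,j}]$. Different owners thereby do different jobs, all due in epoch $j$. If row $u$ rises at $k$, then $d_{u,k-1}=T_{k-1}$. So no piece is forwarded before the epoch in which its seeding is due.

Call the jobs not yet assigned *open*. The open jobs due by epoch $j$ have total size
$$\Lambda_j=jF-A-\sum_{u=1}^jc_ud_{u,u-1}-\sum_{u>j}c_uG_j(\tau_{u,j}).$$

**2) Free capacity.** The *free capacity* consists of all the capacity of the source, and that of each peer $u$ after $T_{u-1}$. Free capacity of node $u$ in epoch $k$ may do any job due in epoch $\max\{k,u+1\}$ or later. The amount available to jobs due in epoch $j$ is
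$$B_j=c_0T_j+\sum_{1\le u<j}c_u(T_j-T_{u-1}).$$
Therefore
$$B_j-\Lambda_j=S_j-\sum_{u=1}^jI_u,\qquad I_u=c_u(T_{u-1}-d_{u,u-1}). \tag{7}$$
Here $I_u$ is the capacity of the *idle interval* $(d_{u,u-1},T_{u-1}]$. It is positive exactly when $u$ is idle, and we must put it to use.

**3) Blocks of idle peers.** Take $u,\ell,m$ as in (N3). Let $b$ be the first break for $\ell$ after $m$, or $b=N$ if there is none. Then $m+2\le u\le b$. None of $m+1,\dots,b-1$ is a break for any value at most $\ell$. By (N1), (N3) and induction,
$$\text{no row rises at }m+2,\dots,b,\text{ and all entries in columns }m+1,\dots,b\text{ are at most }\ell. \tag{8}$$

Suppose $w\in[m+1,b]$ is idle. The last break for $\tau_{w,w-1}$ before $w$ is at most $m$. Applying (8) to $w$ in place of $u$ gives $\ell=\tau_{u,m+1}\le\tau_{w,w-1}$.

For $w=m+1$ this would make $m$ a break for $\tau_{w,w-1}$, so peer $m+1$ is not idle. Every $w\in[m+2,b]$ is idle by (8), and hence has the same $\ell,m,b$ as $u$. The intervals $[m+1,b]$, which we call *blocks*, are therefore pairwise disjoint and contain all idle peers.

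Fix a block. The sets $Q_w=P_{w,m+1}$, $w>m$, partition the file, and no piece gets a new owner in epochs $m+2,\dots,b$. By (B2),
$$d_{w,w-1}=T_m+(w-1-m)\ell\quad(m<w\le b),\qquad \theta:=T_m+(b-1-m)\ell<T_{b-1}.$$
For $m<i<b$, each owner $o>i$ delivers all of $Q_o$ to $i$, and does so by time $\theta$. We add three kinds of transmissions.

a) Each $w\in[m+1,b-1]$ sends $Q_w$ at full rate to $w+1,\dots,b$ in turn, starting at $d_{w,w-1}$. The copy for $i$ is complete by $T_m+(i-1-m)\ell\le T_{i-1}$.

After this, no open job is due in epochs $m+2,\dots,b-1$. Those due in epoch $b$ bring pieces of sets $Q_o$, $o>b$, to peer $b$. Each $w\in[m+2,b]$ is now occupied exactly until $\theta$.

b) Each such $w$ uses the rest of its idle interval, $(\theta,T_{w-1}]$ if this is nonempty, on open jobs due in epoch $b$, as long as any remain. If $w<b$, it has the piece by time $\theta$ and sends it to $b$. If $w=b$, we redirect to $b$ the copy that the owner sends to $b-1$, and $b$ forwards it to $b-1$. Either way, one unit of capacity removes one unit of open jobs.

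c) Suppose these jobs run out and $b<N$. Each piece of $Q_w$ has an open job due in epoch $b+1$. It is a seeding job if the piece gets a new owner in that epoch, and otherwise it is the job with receiver $b+1$. Peer $w$ spends its remaining idle time on these jobs. There are enough of them: $b$ is a break for $\ell$, so $T_{w-1}-\theta\le T_b-\theta\le\ell$, while $|Q_w|=c_w\ell$.

A block removes only open jobs due in epochs $m+2,\dots,b+1$, so different blocks do not compete.

**4) The remaining jobs.** Let $\Lambda'_j$ and $B'_j$ be what is left of $\Lambda_j$ and $B_j$ after all blocks are treated. Consider an epoch $j$ in which some open job is still due. By a), every block satisfies $j\le m+1$ or $j\ge b$.

A block with $j\le m+1$ changes neither $\Lambda_j$ nor $B_j$, and its idle peers exceed $j$.

A block with $j\ge b$ has spent all its idle capacity on jobs due by epoch $j$. For $j>b$ this follows from c). For $j=b$ it holds because the jobs in b) did not run out. Any free capacity that the block used was counted in $B_j$ and removed an equal amount from $\Lambda_j$.

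Thus (7) gives $B'_j-\Lambda'_j=S_j\ge0$. The capacities available to successive due epochs are nested. Assigning the open jobs to free capacity in order of due epoch therefore completes the plan.

**5) Validity.** The deadlines and capacities hold by construction. Every sender has its piece by the epoch in which it sends it. This was checked above for owners and blocks, and free capacity of peer $u$ lies in epochs at least $u$. The redirection in b) delays only the copy of peer $b-1$, which sends that piece only with free capacity.

To exclude cycles, rank the jobs of a piece by due epoch, with seeding jobs first. Rank a redirected job immediately before the job that forwards it to $b-1$. Every sender then either holds the piece initially or obtains it through a job of strictly lower rank. So the plan is valid.

### 3.4 The Finish Time Region

Routing is a special case of coding, so Sections 3.2 and 3.3 prove the main result.

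**Theorem 2** (*Finish Time Region Theorem*). In the model of Section 2.1, let the initial data satisfy the UCP condition, and let $0=T_0\le T_1\le\dots\le T_N$. The following are equivalent.

- The vector $(T_1,\dots,T_N)$ is achievable with network coding.
- It is achievable with routing.
- There are numbers $t_a\le\tau_{u,1}\le\dots\le\tau_{u,u-1}$, for $2\le u\le N$, such that for $j=1,\dots,N$
$$(j-\varphi)F\le C_{j-1}T_j+c_jT_{j-1}+\sum_{u>j}c_u\min_{0\le k\le j}\{T_k+(j-k-1)\tau_{u,j}\}. \tag{9}$$

If only the first $L$ peers have deadlines, only the inequalities with $j\le L$ are needed. Indeed, continue each row as a constant and give the other peers a large common deadline. The remaining inequalities then hold, because $G_j(\tau)\ge-\tau$ and $c_0>0$.

The $\varphi$-Multiplicity Theorem concerns the case of one deadline.

**Corollary 1.** Under the hypotheses of Theorem 2, with or without coding, $T^*(1)=\max\{t_0,(F-a_1)/(C-c_1)\}$. For $L\ge2$, $T^*(L)$ is the maximum of the three numbers in (1).

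*Proof:* Let $T_1=\dots=T_L=T$. For $j\le L$ we have $G_j(\tau)=\min\{(j-1)\tau,\,T-\tau\}$. The value $S_1$ is largest when all $\tau_{u,1}=t_a$. This gives the formula for $L=1$, and $T\ge t_0$ for every $L$. For $L\ge2$, the other two lower bounds follow from $S_L\ge0$ and $G_L(\tau_{u,L})\le\min\{T-t_a,(1-1/L)T\}$.

Conversely, let $T$ be the maximum in (1). In columns $j\ge1$ use the level $\max\{t_a,T/(L-1)\}$ for $u\le L$, and $\max\{t_a,T/L\}$ for $u>L$. Then $S_L\ge0$. Let $j<L$.

a) $T\ge(L-1)t_a$. Every peer has $\gamma_{u,1}=0$ and $\gamma_{u,j}\ge\frac{j-1}{L-1}\gamma_{u,L}$. So $S_1=c_0(T-t_0)\ge0$, and $S_j$ is at least a convex combination of $S_1$ and $S_L$.

b) $T<(L-1)t_a$. All levels equal $t_a$. If $T\le jt_a$, every peer has $\gamma_{u,j}\ge T-t_a$, so $S_j\ge S_L+(L-j)F-A\ge0$. Otherwise every peer has $\gamma_{u,j}\ge(j-1)t_a$, so $S_j\ge c_0T-j(F-A)$. This is nonnegative, since $S_L\ge0$ gives $c_0T\ge LF-A-UT\ge L(F-A)$. ∎

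The explicit form of (9) also decides the order of service.

**Corollary 2.** Under the hypotheses of Theorem 2, suppose that $T_1\le\dots\le T_N$ is achievable for some numbering of the peers. Then it is achievable when $c_1\ge\dots\ge c_N$. This order is therefore optimal for every symmetric objective. The minimum average finish time, over all orders and all coding schemes, is achievable by routing. It is the value of one linear program with $O(N^2)$ variables and $O(N^3)$ constraints.

*Proof:* Take a feasible array and suppose $\delta=c_{v+1}-c_v>0$. Exchange the peers in positions $v$ and $v+1$, keeping the deadlines in place. Keep row $v+1$. In terms of the old bandwidths, replace row $v$ by
$$(c_v\tau_{v,j}+\delta\tau_{v+1,j})/c_{v+1},\qquad j<v.$$
For $j<v$, concavity of $G_j$ shows that $S_j$ does not decrease. The value $S_v$ changes by $\delta(T_{v-1}-G_v(\tau_{v+1,v}))\ge0$, and $S_{v+1}$ by $\delta(T_{v+1}-T_v)\ge0$. The other $S_j$ are unchanged. Repeated exchanges sort the peers.

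In the sorted order, replace each minimum in (9) by a variable bounded above by all of its terms. Minimizing $\frac1N\sum_jT_j$ is then a linear program of the stated size. ∎

## 4 Numerical results

**Three service classes.** Let $F=27$ and $c_0=6$, and take three peers with $c_u=a_u=1$. By Theorem 2, an ordered vector is achievable exactly when
$$T_1\ge4,\qquad 7T_2+T_1+\min\{T_1,T_2/2\}\ge51,\qquad 8T_3+T_2\ge78 .$$
In particular, $(4,\,94/15,\,269/30)\approx(4,\,6.27,\,8.97)$ is achievable.

Compare the repeated two-set strategy of [1], with one peer in each class. There a waiting peer downloads only data that it forwards to the current class, so it holds at most $1+t$ units at time $t$. Any peer downloads at rate at most $8$. Hence $T_2\ge4+22/8=6.75$ and $T_3\ge T_2+(26-T_2)/8>9.15$. Both later peers finish strictly later than necessary.

**Disjoint data that is not proportional.** Let $F=2$, $c_0=1$, $c_1=c_2=\eta<1/2$ and $c_3=2$. Peers 1 and 2 hold opposite halves of the file, and peer 3 holds nothing. With coding, the source sends the XOR of the halves to peer 3, which forwards it to both, so they finish at time $1$. With routing, each half must be uploaded at least once by an initial holder. This takes time at least $2/(1+2\eta)>1$. The proportionality hypothesis therefore cannot simply be dropped from Theorem 2.

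## 5 Conclusions

For upload-constrained fluid P2P systems satisfying the UCP condition, we have determined every achievable vector of finish times.

- The $\varphi$-Multiplicity Theorem extends from one preferred set to any number of service classes, and routing achieves everything that coding does.
- Descending order of bandwidth is optimal for symmetric objectives. For rational data, the minimum average finish time can thus be computed in polynomial time.

The results do not cover general initial data, download limits or departures. For weighted averages, Theorem 2 gives a linear program for each order but does not select the order.

## Appendix

We prove Theorem 1. The first step shows that once the relays cover the file, higher levels are unnecessary.

**Lemma.** Let $\tau$ be feasible and let $m<N$ be a break for $\ell$. Suppose that $\tau_{u,m}\le\ell$ for all $u>m$, and that
$$\sum_{u>m}c_u\min\{\tau_{u,m+1},\ell\}\ge F.$$
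Then replacing $\tau_{u,j}$ by $\min\{\tau_{u,j},\ell\}$ for all $j>m$ gives a feasible array.

*Proof:* The rows remain nondecreasing. Mark the new quantities by primes, and put $y_u=\tau'_{u,m+1}\le\ell$ for $u>m$. We show $S'_j\ge0$ by induction on $j$. Nothing changes for $j\le m$.

For $j>m$, let $r\in[m,j]$ be the last break for $\ell$ up to $j$. If $r\ge j-1$, then $S'_j\ge S_j$ by (B3). Otherwise put $i=\max\{r,m+1\}$, so that $i\in\{r,r+1\}$ and $i<j$. We claim that
$$\gamma'_{u,j}-\gamma'_{u,i}\ge(j-i)y_u\qquad(u>m). \tag{10}$$

For $u>j$, (B3) and (B2) give
$$G_j(\tau'_{u,j})\ge G_j(\tau'_{u,i})=G_i(\tau'_{u,i})+(j-i)\tau'_{u,i},$$
and $\tau'_{u,i}\ge y_u$.

For $m<u\le j$, (B2) gives $\gamma'_{u,j}\ge T_{j-1}\ge T_r+(j-1-r)\ell$. Then (10) follows in each of three cases.

- If $i=r+1$, then $u\ge i$ and $\gamma'_{u,i}\le T_r$.
- If $i=r<u$, then $\gamma'_{u,i}\le T_r-y_u$.
- If $u\le i=r$, then $\gamma'_{u,i}\le T_r$, while $\gamma'_{u,j}=T_j\ge T_r+(j-r)\ell$.

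For $u\le m$ the difference is $T_j-T_i\ge0$. Summing, we get
$$S'_j\ge S'_i+(j-i)\Big(\sum_{u>m}c_uy_u-F\Big)\ge0.\qquad∎$$

We choose the columns from left to right. Given the earlier columns, call a choice of $(\tau_{u,j})_{u>j}$ *admissible* if (N1) and (N2) hold at $j$ and the columns up to $j$ extend to a feasible array. Choose an admissible column maximizing
$$\sum_{u>j}c_u\sqrt{\tau_{u,j}}. \tag{11}$$
The admissible set is compact: extendability is a polyhedral condition, (N1) merely fixes some entries, and (N2) bounds the rest. We must show that it is nonempty, and that (N3) holds at the end.

Suppose the columns up to $j\ge0$ have been chosen. Let $\tau$ be any feasible extension of them.

**Claim A.** Let $i\le j$ and $v>i$. Suppose that, for small $\delta>0$, replacing $\tau_{v,k}$ by $\max\{\tau_{v,k},\tau_{v,i}+\delta\}$ does not decrease $G_k(\tau_{v,k})$ for any $i<k<v$. Then $\tau_{w,i}\le\tau_{v,i}$ for all $w>i$.

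*Proof:* Suppose $\tau_{w,i}>\tau_{v,i}$. For small $\varepsilon>0$, replace the entries of rows $v$ and $w$ in every column $k\le i$ by
$$\tau_{v,k}+\frac{\varepsilon}{c_v}(\tau_{w,k}-\tau_{v,k}),\qquad \tau_{w,k}+\frac{\varepsilon}{c_w}(\tau_{v,k}-\tau_{w,k}).$$
Row $w$ stays nondecreasing. Make row $v$ nondecreasing by lifting its later entries as in the hypothesis. By concavity of $G_k$ and the hypothesis, the new array is feasible.

Let $k\le i$ be the first column in which the two original rows differ. Both start at $t_a$, so $k\ge1$. The columns before $k$ are unchanged, and so is $X_k$. One of the two rows rose at $k$ from their common value, so $k-1$ is a break for that value, and (N1) still holds at $k$. The new column $k$ is therefore admissible. By strict concavity it has a larger value of (11), a contradiction. ∎

**Claim B.** Let $v>j$, and suppose $j$ is not a break for $\ell=\tau_{v,j}$. Suppose also that $v=j+1$ or that row $v$ rises at $j+1$. Let $m$ be the last break for $\ell$ before $j$. Then $\tau_{v,m+1}=\ell$, $X_{m+1}=F$, and $\tau_{w,m+1}\le\ell$ for all $w>m$.

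*Proof:* By (N1) and (B1), row $v$ equals $\ell$ in columns $m+1,\dots,j$. By (B1) and (B3), increasing these entries by a small common amount decreases no $G_k$. The row also stays nondecreasing, so the array stays feasible.

Moreover, $m$ is a break for $\tau_{v,m}$. This follows from (N1) if the row rises at $m+1$, and from $\tau_{v,m}=\ell$ otherwise. If $X_{m+1}<F$, the increase would thus give a better admissible column $m+1$. So $X_{m+1}=F$.

The same observation shows that Claim A applies with $i=m+1$ and with $i=m$. The first application bounds $\tau_{w,m+1}$ by $\ell$ for $w>m+1$. The second bounds $\tau_{m+1,m+1}=\tau_{m+1,m}$. ∎

We now find an admissible column $j+1$, for $j<N$. Note that $\sum_{u>j}c_u\tau_{u,j}\le F$, by (N2) if $j\ge1$ and by $A\le F$ if $j=0$. So if no row of $\tau$ rises at $j+1$, its column $j+1$ is admissible. Otherwise, Claim A with $i=j$ shows that every rising row starts from $\ell=\max_{w>j}\tau_{w,j}$. There are two cases.

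1) *$j$ is a break for $\ell$.* Then (N1) holds at $j+1$, and we are done if $X_{j+1}\le F$. If not, consider $\sum_{u>j}c_u\min\{\tau_{u,j+1},\ell'\}$ as a function of $\ell'\ge\ell$. It is at most $F$ at $\ell'=\ell$ and exceeds $F$ for large $\ell'$, so it equals $F$ for some $\ell'$. The Lemma, with $m=j$ and this $\ell'$, gives an admissible column.

2) *$j$ is not a break for $\ell$.* Apply Claim B to a rising row. The resulting $m$ and $\ell$ satisfy the hypotheses of the Lemma. By (N1) and induction, no row rises at $m+2,\dots,j$. Capping at $\ell$ therefore leaves the chosen columns unchanged. It also removes every rise at $j+1$, so the new column $j+1$ is admissible.

The construction thus yields a feasible array satisfying (N1) and (N2). For an idle peer $u$, Claim B with $v=u$ and $j=u-1$ is exactly (N3). This proves Theorem 1. ∎
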